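\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\CP}{C_{\mathrm{P}}}

\title{Sharp Step Size Thresholds and Dimension-Free Variance Bounds for Moreau-Yosida Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moreau-Yosida importance sampling estimates expectations under a log-concave density by running a Markov chain on a smoothed density and reweighting the output. Shukla, Vats and Chi proved asymptotic normality of this estimator under the hypothesis that the chain is geometrically ergodic. We remove that hypothesis for the Metropolis-adjusted Langevin algorithm. With smoothing parameter $\lambda$ and step size $h<(1+\sqrt5)^2\lambda$, the central limit theorem holds for every log-concave target, every square-integrable function and every starting point. The constant $(1+\sqrt5)^2$ cannot be increased. It exceeds the sharp constant for geometric ergodicity, which we show to be $4$. For $h\le\lambda$ we bound the asymptotic variance, with no dimension-dependent factor, in terms of the mean weight and the variance of the exact Langevin diffusion. We also prove asymptotic normality of the weighted quantile estimators, which had been left open. The positive results extend to Hamiltonian Monte Carlo with a random number of leapfrog steps.
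\end{abstract}

\section{Introduction}

Posterior distributions built from sparsity penalties or convex constraints have densities
\begin{equation}\label{eq:target}
\pi(x)\propto e^{-\psi(x)},\qquad x\in\Real^d,
\end{equation}
in which $\psi$ is convex but may be non-differentiable or infinite. The Metropolis-adjusted Langevin algorithm (MALA) and Hamiltonian Monte Carlo (HMC) need a gradient, so they do not apply directly. \citet{pereyra} supplied one by differentiating the Moreau-Yosida envelope $\psi^\lambda$ of $\psi$; see also \citet{dmp}. \citet{svc} proposed running the whole chain on $\pi^\lambda\propto e^{-\psi^\lambda}$ and correcting by importance weights. Their main result (Theorem~2) says that this Moreau-Yosida importance sampling (MY-IS) estimator is asymptotically normal if the chain is reversible and geometrically ergodic.

That hypothesis is hard to verify. For MALA with step size $h\le2\lambda$, and for HMC with sufficiently small steps, \citet[Theorems~5 and~7]{svc} derive it from two further assumptions. One is an inward convergence condition in the manner of \citet{rt} and \citet{livingstone}, which must be checked separately for each model. The other is a growth condition on the proximal map that fails for the Laplace density. Their theorem also gives no bound on the size of the asymptotic variance, and they leave the corresponding result for quantiles as an open problem.

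Other convergence results for MALA do not fill these gaps. \citet{odm} need higher derivatives and strong convexity at infinity. \citet{liutong} obtain a spectral gap for strongly log-concave targets and small steps. \citet{qin} improves their bound to the order $1/(\kappa d)$, where $\kappa$ is the condition number, and does better still with randomized steps. Strong convexity is assumed there too. The envelopes of the Laplace density and of the uniform density on a cube satisfy none of these sets of assumptions.

We prove the central limit theorem with no assumption on $\pi$ beyond log-concavity, and we find the largest constant for which this is possible:
\[
h<(1+\sqrt5)^2\lambda\approx10.47\,\lambda .
\]
Geometric ergodicity holds for all log-concave targets when $h<4\lambda$, and can fail for every $h>4\lambda$. The central limit theorem therefore survives well after the chain has stopped being geometrically ergodic. The reason is that the importance weight is small wherever the chain tends to stick.

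Our bounds are explicit. When $h\le\lambda$, the leading term in the variance bound is the variance of the exact Langevin diffusion for $\pi$, divided by the mean weight. For the coordinate means of an isotropic log-concave target this gives an asymptotic variance of order $d^2$ times the Poincar\'e constant. On the cube, no choice of $\lambda$ and $h$ improves on $d^2/\log^2d$.

Section~\ref{sec:is} gives a criterion for asymptotic normality of importance sampling estimators. Section~\ref{sec:prox} recalls the envelope and states two lower bounds on the MALA kernel. Section~\ref{sec:myis} contains the main theorem and the results on quantiles and tuning. Section~\ref{sec:geom} treats geometric ergodicity and HMC, and Section~\ref{sec:disc} lists what remains open. Proofs are in the appendices.

\section{Importance sampling}\label{sec:is}

Let $\xi:\Real^d\to\Real^p$ satisfy $\E_\pi\|\xi\|^2<\infty$, and put $\theta=\E_\pi\xi$. Let $\nu$ be a positive density with weight function $w\propto\pi/\nu$, scaled so that $w\le1$, and put $m=\E_\nu w$. Let $\{X_t\}_{t\ge1}$ be a Markov chain whose kernel $P$ is $\nu$-reversible, $\nu$-irreducible and aperiodic. The self-normalized estimator is
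\[
\hat\theta_n=\frac{\sum_{t=1}^n\xi(X_t)w(X_t)}{\sum_{t=1}^nw(X_t)},
\]
with $0/0=0$. Writing $\bar w_n=n^{-1}\sum_{t=1}^n w(X_t)$, we have
\begin{equation}\label{eq:U}
\frac{\bar w_n}{m}\,\sqrt n\,(\hat\theta_n-\theta)=U_n\xi:=\frac1{\sqrt n}\sum_{t=1}^nf_\xi(X_t),\qquad f_\xi=\frac{w\,(\xi-\theta)}{m}.
\end{equation}
We call an initial distribution $\mu$ \emph{admissible} if $\mu P^n\to\nu$ in total variation. Every distribution with a density is admissible. For a Metropolis-Hastings chain with a positive proposal density, every distribution is admissible \citep[Theorem~1 and Corollary~2]{tierney}.

Let $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$ be the inner product and norm of $L^2(\nu)$. The Dirichlet form of the chain is
\[
\cE(g)=\langle g,(I-P)g\rangle_\nu=\frac12\iint\{g(x)-g(y)\}^2\,\nu(dx)P(x,dy).
\]
For scalar $\xi$, define
\begin{equation}\label{eq:B}
B(\xi)=\sup_g\frac{\Cov_\pi(\xi,g)^2}{\cE(g)},\qquad\sigma^2(\xi)=2B(\xi)-\|f_\xi\|_\nu^2,
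\end{equation}
where the supremum is over bounded measurable $g$ with $\cE(g)>0$.

\begin{prop}\label{prop:kv}
Let the initial distribution be admissible.
\begin{enumerate}
\item[(a)] If $\xi$ is scalar and $B(\xi)<\infty$, then $\sqrt n(\hat\theta_n-\theta)\overset d\to N(0,\sigma^2(\xi))$. For the stationary chain, $\E(U_n\xi)^2\le2B(\xi)$ for all $n$.
\item[(b)] Suppose that for some $K<\infty$,
\begin{equation}\label{eq:mixed}
\Var_\pi(g)\le K\,\cE(g)\qquad\text{for all bounded measurable }g.
\end{equation}
Then $\sqrt n(\hat\theta_n-\theta)\overset d\to N_p(0,\Xi)$ whenever $\E_\pi\|\xi\|^2<\infty$. Here $\Xi=\lim_n\Cov(U_n\xi)$, computed under stationarity, and $\Xi\preceq2K\Cov_\pi(\xi)$.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{app:kv}.\end{proof}

Proposition~\ref{prop:kv} is a routine consequence of \citet{kv}. Its use for importance sampling follows \citet{vhf} and \citet{fv}, the latter of whom compare Dirichlet forms for this purpose. The useful feature of \eqref{eq:mixed} is that the variance is taken under $\pi$, while the Dirichlet form is taken under $\nu$. A reversible geometrically ergodic chain has a spectral gap $\gamma>0$ \citep{rr}. Since $\pi\le\nu/m$, it then satisfies \eqref{eq:mixed} with $K=1/(m\gamma)$, and $\Xi$ is the matrix in Theorem~2 of \citet{svc}. We shall see that \eqref{eq:mixed} can also hold when there is no gap.

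\section{Proximal Markov chain Monte Carlo}\label{sec:prox}

\subsection{Moreau-Yosida envelopes}

Throughout, $\pi$ is \emph{log-concave}: $\psi:\Real^d\to(-\infty,\infty]$ is closed and convex, and $0<\int e^{-\psi}<\infty$. For $r>0$ let
\[
\psi^r(x)=\min_z\Big\{\psi(z)+\frac{\|x-z\|^2}{2r}\Big\},
\]
and let $\prox^r_\psi(x)$ be the minimizer. Put $\psi^0=\psi$ and $Z_r=\int e^{-\psi^r}$. The envelope decreases as $r$ increases, and $Z_r<\infty$. For $r>0$ it is convex and differentiable, with $\nabla\psi^r(x)=\{x-\prox_\psi^r(x)\}/r$; see \citet{dmp}.

Fix $\lambda>0$. The MY-IS estimator $\hat\theta_n^{\rm MY}$ is the estimator of Section~\ref{sec:is} with
\[
\nu=\pi^\lambda=e^{-\psi^\lambda}/Z_\lambda,\qquad w=w^\lambda=e^{-(\psi-\psi^\lambda)},\qquad m=m_\lambda=Z_0/Z_\lambda .
\]
The Poincar\'e constant $\CP(\mu)$ of a density $\mu$ is the least $C$ such that $\Var_\mu(u)\le C\,\E_\mu\|\nabla u\|^2$ for all bounded Lipschitz $u$. It is finite for every log-concave density \citep{bobkov}, and so for both $\pi$ and $\pi^\lambda$.

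\subsection{The Langevin algorithm on the envelope}

Write $\phi_s$ for the $N(0,s\mathbb I_d)$ density and $\zeta$ for a standard Gaussian vector. The $\pi^\lambda$-MALA chain with step size $h$ has proposal density
\[
q(x,y)=\phi_h\Big(y-x+\frac h2\nabla\psi^\lambda(x)\Big).
\]
Its accepted moves have density
\[
a(x,y)=\min\Big\{q(x,y),\ \frac{\pi^\lambda(y)}{\pi^\lambda(x)}\,q(y,x)\Big\},
\]
so that $\cE(g)=\frac12\iint\{g(x)-g(y)\}^2\pi^\lambda(x)a(x,y)\,dx\,dy$. Set
\[
h^*=(1+\sqrt5)^2\lambda .
\]
Our upper bounds on the variance all come from the next two lemmas. The first compares the accepted moves with a noisy gradient step, which may be shorter than the proposed one.

\begin{lemma}\label{lem:descent}
Let $0<\tau<2\lambda$, and suppose $b=h/2-\tau$ satisfies $0\le b<\sqrt{h\lambda}$. Such a $\tau$ exists if $0<h<h^*$. Define
\begin{equation}\label{eq:s}
T(x)=x-\tau\nabla\psi^\lambda(x),\qquad\frac1s=\frac{\lambda}{h\lambda-b^2}+\frac{h}{4\tau(2\lambda-\tau)}.
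\end{equation}
Then $T$ is $1$-Lipschitz, and for all $x,y$,
\begin{equation}\label{eq:descent}
a(x,y)\ge(s/h)^{d/2}\,w^\lambda(x)\,\phi_s(y-T(x)).
\end{equation}
If $h<4\lambda$ and $\tau=h/2$, then $s=h(1-h/(4\lambda))$, and \eqref{eq:descent} holds without the factor $w^\lambda(x)$.
\end{lemma}

\citet{liutong} gave a lower bound on the acceptance rate of MALA that is uniform in the state, for small steps and strongly convex potentials. Lemma~\ref{lem:descent} allows large steps, at the price of the factor $w^\lambda(x)$. The second lemma loses no dimensional factor.

\begin{lemma}\label{lem:mid}
If $h\le4\lambda$, then for all $x,y$,
\[
e^{-\psi^\lambda(x)}a(x,y)\ge\phi_h(y-x)\exp\Big\{-\psi^{\lambda-h/4}\Big(\frac{x+y}2\Big)\Big\}.
\]
In particular, the stationary acceptance rate is at least $m_\lambda^{h/(4\lambda)}$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

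\section{Moreau-Yosida importance sampling}\label{sec:myis}

\subsection{Asymptotic normality}

\begin{theorem}\label{thm:main}
Let $\lambda>0$, and let $\{X_t\}_{t\ge1}$ be the $\pi^\lambda$-MALA chain with step size $h$.
\begin{enumerate}
\item[(a)] Let $0<h<h^*$. For every $d$ and every log-concave $\pi$ on $\Real^d$, inequality \eqref{eq:mixed} holds with
\[
K=\frac2{m_\lambda}\Big(\frac hs\Big)^{d/2}\Big(1+\frac{\CP(\pi)}s\Big),
\]
where $s$ is given by \eqref{eq:s}. Consequently, for every $\xi$ with $\E_\pi\|\xi\|^2<\infty$ and every initial distribution,
\[
\sqrt n\,(\hat\theta_n^{\rm MY}-\theta)\overset d\to N_p(0,\Xi),\qquad\Xi\preceq2K\Cov_\pi(\xi).
\]
\item[(b)] There is a log-concave $\pi$ on $\Real$ with the following property. For every $h>h^*$ there is a $\xi\in L^2(\pi)$ such that, for the stationary chain, $\sqrt n(\hat\theta_n^{\rm MY}-\theta)$ is not tight.
\end{enumerate}
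\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The threshold arises from two constraints. Write $G=\|\nabla\psi^\lambda(x)\|$. A gradient step $x-\tau\nabla\psi^\lambda(x)$ with $\tau\le\min(2\lambda,h/2)$ is always accepted. It is proposed with density proportional to $\exp\{-(h/2-\tau)^2G^2/(2h)\}$, while the weight at $x$ is at most $\exp(-\lambda G^2/2)$. For $h\ge4\lambda$, the weight therefore compensates for the holding time as long as $h/2-2\lambda<\sqrt{h\lambda}$, that is, $h<h^*$.

\begin{remark}
For $h=\lambda/d$ we have $(h/s)^{d/2}\le2/\sqrt3$. Theorem~\ref{thm:main} then gives $\Xi\preceq Cm_\lambda^{-1}\{1+d\,\CP(\pi)/\lambda\}\Cov_\pi(\xi)$ with a universal $C$. Theorem~\ref{thm:free} removes the factor $d$ when $\xi$ has a fourth moment.
\end{remark}

\subsection{Quantile estimation}

Let $\pi_i$ and $\Pi_i$ be the density and distribution function of the $i$th marginal of $\pi$, and let $x_i^{(\alpha)}$ be its $\alpha$-quantile. Let $\widehat\Pi_i(y)$ be the MY-IS estimator for the function $\mathbf 1\{x_i\le y\}$. The estimator of \citet{chenshao}, adopted by \citet[Section~4.2]{svc}, is
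\[
\hat x_i^{(\alpha)}=\inf\{y:\widehat\Pi_i(y)\ge\alpha\}.
\]

\begin{theorem}\label{thm:quant}
Let $\pi$ be log-concave, and let the chain satisfy \eqref{eq:mixed} and have an admissible initial distribution. Fix coordinates $i_1,\dots,i_p$ and levels $\alpha_1,\dots,\alpha_p\in(0,1)$. Write $y_j=x_{i_j}^{(\alpha_j)}$ and $\hat y_j=\hat x_{i_j}^{(\alpha_j)}$. Then
\[
\sqrt n\,(\hat y_j-y_j)_{j=1}^p\overset d\to N_p(0,\Xi),
\]
where $\Xi$ is the matrix of Proposition~\ref{prop:kv} for $\xi_j(x)=\mathbf 1\{x_{i_j}\le y_j\}/\pi_{i_j}(y_j)$. In particular, $\Xi_{jj}\le2K\alpha_j(1-\alpha_j)/\pi_{i_j}(y_j)^2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:quant}.\end{proof}

The theorem covers MALA with $h<h^*$, as well as every reversible geometrically ergodic chain for $\pi^\lambda$. It thus settles the open problem of \citet{svc} in their setting. The proof uses the inversion argument of \citet{ghosh}; unweighted MCMC quantiles were treated by \citet{doss}.

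\subsection{Tuning}

For scalar $\xi$ define
\[
\|\xi\|_{-1}=\sup\big\{\Cov_\pi(\xi,u):u\text{ bounded and Lipschitz},\ \E_\pi\|\nabla u\|^2\le1\big\}.
\]
Then $\|\xi\|_{-1}^2\le\CP(\pi)\Var_\pi(\xi)$. This norm provides a natural benchmark. When $\psi$ is smooth, the average of $\xi$ along the exact diffusion $dY_t=-\frac12\nabla\psi(Y_t)\,dt+dW_t$, over a time interval of length $nh$, has variance asymptotic to $4\|\xi\|_{-1}^2/(nh)$.

\begin{theorem}\label{thm:free}
Let $\pi$ be log-concave, let $0<h\le\lambda$, and let $\xi\in L^4(\pi)$. The asymptotic variance of MY-IS with $\pi^\lambda$-MALA satisfies
\[
\sigma(\xi)\le\frac{2\,\|\xi\|_{-1}}{\sqrt{m_\lambda h}}+\frac{2\,\|\xi-\theta\|_{L^4(\pi)}}{m_\lambda^{3/4}}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:free}.\end{proof}

The first term is the diffusion benchmark, inflated by $m_\lambda^{-1/2}$, and the second does not depend on $h$. This suggests choosing $\lambda$ so that $\bar w_n$ is near $1/2$ and then taking $h=\lambda$. With $m_\lambda\ge1/2$, Lemma~\ref{lem:mid} guarantees an acceptance rate of at least $2^{-1/4}$ in any dimension. The limit of the effective sample fraction $n_e/n$ used by \citet{svc} is $m_\lambda^2/\E_{\pi^\lambda}(w^\lambda)^2\ge m_\lambda$, so it too is at least $1/2$.

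The next result shows that the resulting order in $d$ is nearly optimal for this estimator. Recall that $\pi$ is isotropic if it has mean zero and identity covariance.

\begin{theorem}\label{thm:dim}
There are universal constants $c_1,c_2,C>0$ such that the following hold for $\pi^\lambda$-MALA and $\xi(x)=x_1$.
\begin{enumerate}
\item[(a)] If $\pi$ is isotropic and log-concave and $h=\lambda=c_1/d^2$, then $m_\lambda\ge1/2$ and $\sigma^2(\xi)\le C\,\CP(\pi)\,d^2$.
\item[(b)] If $d\ge2$ and $\pi$ is uniform on the isotropic cube $[-\sqrt3,\sqrt3]^d$, then $\sigma^2(\xi)\ge c_2\,d^2/\log^2d$ for all $\lambda>0$ and $h>0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:dim}.\end{proof}

In (a), $\CP(\pi)=O(\log d)$ by \citet{klartag}. The recent preprints of \citet{bkl} and \citet{bk} bound it by a universal constant, which gives $\sigma^2(\xi)=O(d^2)$. The scale $\lambda\asymp d^{-2}$ is known from \citet{brosse} and \citet{sun}. Sun also shows that curvature of order $d^2$ is unavoidable for smooth dominating surrogates of bounded mass ratio. Part~(b) concerns the variance itself and places no restriction on the mass ratio $1/m_\lambda$.

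\section{Geometric ergodicity of Moreau-Yosida algorithms}\label{sec:geom}

\subsection{Metropolis-adjusted Langevin algorithms}

Let $\|P\|_0$ be the operator norm of $P$ on the mean-zero functions in $L^2(\pi^\lambda)$. A reversible chain with $\|P\|_0<1$ is geometrically ergodic \citep[Theorem~2.1]{rr}.

\begin{theorem}\label{thm:geom}
If $0<h<4\lambda$, then for every log-concave $\pi$ the $\pi^\lambda$-MALA chain is geometrically ergodic, and
\[
1-\|P\|_0\ge\frac12\Big(1-\frac h{4\lambda}\Big)^{d/2}\frac s{s+\CP(\pi^\lambda)},\qquad s=h\Big(1-\frac h{4\lambda}\Big).
\]
For every $h>4\lambda$ there is a Gaussian $\pi$ for which the chain is not geometrically ergodic.
\end{theorem}
\begin{proof}See Appendix~\ref{app:geom}.\end{proof}

This removes both assumptions used for Theorem~5 of \citet{svc} and doubles its range of step sizes. For $4\lambda<h<h^*$, the Gaussian example is covered by Theorem~\ref{thm:main} although it violates the hypothesis of their Theorem~2. At $h=\lambda/d$ the gap is at least of order $\lambda/\{d\,\CP(\pi^\lambda)\}$. This extends the fixed-step bound of \citet[Remark~2.4]{qin} to potentials that are not strongly convex.

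\subsection{Hamiltonian Monte Carlo}

Consider $\pi^\lambda$-HMC with identity mass matrix and leapfrog step size $\varepsilon$. At each iteration the number $L$ of leapfrog steps is drawn from a fixed distribution, independently of the state. As in \citet{livingstone} and \citet{svc}, assume that $p_1=\Pr(L=1)>0$.

\begin{corollary}\label{cor:hmc}
Let $\pi$ be log-concave, let the initial distribution have a density, and put $h=\varepsilon^2$.
\begin{enumerate}
\item[(a)] If $\varepsilon<(1+\sqrt5)\sqrt\lambda$, then the conclusions of Theorems~\ref{thm:main}(a) and~\ref{thm:quant} hold for $\pi^\lambda$-HMC, with $K$ replaced by $K/p_1$.
\item[(b)] If $\varepsilon<2\sqrt\lambda$, then $\pi^\lambda$-HMC is geometrically ergodic, and $1-\|P\|_0$ is at least $p_1$ times the bound in Theorem~\ref{thm:geom}.
\item[(c)] If $\varepsilon\le\sqrt\lambda$, then the bound of Theorem~\ref{thm:free} holds after division by $\sqrt{p_1}$.
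\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:geom}.\end{proof}

No moment condition on $L$ is needed.

\section{Discussion}\label{sec:disc}

For MALA with $h<h^*$, log-concavity alone justifies the normal approximation for MY-IS means and credible limits. The constants $(1+\sqrt5)^2$ and $4$ are sharp. We have not decided the endpoint $h=h^*$ in Theorem~\ref{thm:main}, or the endpoint $h=4\lambda$ in Theorem~\ref{thm:geom}.

The variance bounds are worst-case statements and can be pessimistic for smooth targets. For a standard Gaussian, $m_\lambda=(1+\lambda)^{-d/2}$ stays bounded below only for $\lambda=O(1/d)$, whereas $n_e/n$ does so for $\lambda=O(d^{-1/2})$. A bound in terms of $n_e/n$ would be more informative in that regime. Our results for HMC use only the one-step trajectories, so they do not measure any gain from longer ones.

\appendix

\section{Proof of Proposition~\ref{prop:kv}}\label{app:kv}

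\begin{proof}
Let $\xi$ be scalar and $f=f_\xi$. Then $\E_\nu f=0$, $\|f\|_\nu^2\le\Var_\pi(\xi)/m$, and $\langle f,g\rangle_\nu=\Cov_\pi(\xi,g)$. Let $e$ be the spectral measure of $f$ for $P$. Bounded functions are dense in $L^2(\nu)$, so the spectral theorem gives
\begin{equation}\label{eq:spec}
B(\xi)=\int\frac{e(d\omega)}{1-\omega},\qquad\sigma^2(\xi)=\int\frac{1+\omega}{1-\omega}\,e(d\omega).
\end{equation}
The theorem of \citet{kv} states that, for a stationary ergodic reversible chain, finiteness of the first integral implies $U_n\xi\overset d\to N(0,\sigma^2(\xi))$ and $\E(U_n\xi)^2\to\sigma^2(\xi)$. Moreover,
\[
\E(U_n\xi)^2=\int\Big\{1+2\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\omega^k\Big\}\,e(d\omega).
\]
The integrand is at most $(1+\omega)/(1-\omega)$ for $\omega\ge0$. For $\omega<0$ it is at most $1$, because the sum is alternating with decreasing terms. In both cases it is at most $2/(1-\omega)$, so $\E(U_n\xi)^2\le2B(\xi)$. The ergodic theorem gives $\bar w_n\to m$, and \eqref{eq:U} proves (a) under stationarity.

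Now let the initial distribution be admissible, and let $\delta>0$. For some $k$, the chain can be coupled with a stationary chain so that, with probability at least $1-\delta$, the two agree at all times after $k$. The first $k$ terms of $U_n\xi$ and of $\bar w_n$ vanish as $n\to\infty$. Since $\delta$ is arbitrary, the limits are unchanged.

Finally, \eqref{eq:mixed} and the Cauchy-Schwarz inequality give $B(\xi)\le K\Var_\pi(\xi)$. Part~(b) follows by applying (a) to linear combinations of the components of $\xi$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:descent} and~\ref{lem:mid}}\label{app:lemmas}

Write $V=\psi^\lambda$, $v_x=\nabla V(x)$ and $p_x=\prox_\psi^\lambda(x)=x-\lambda v_x$. We first record some standard consequences of convexity. The vector $v_x$ is a subgradient of $\psi$ at $p_x$, and $V(x)=\psi(p_x)+\lambda\|v_x\|^2/2$. Hence
\[
\psi(z)\ge V(x)+\langle v_x,z-x\rangle+\frac\lambda2\|v_x\|^2\qquad\text{for all }z.
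\]
Taking the envelope with parameter $r\ge0$ of both sides, as functions of $z$, gives
\begin{equation}\label{eq:support}
\psi^r(z)\ge V(x)+\langle v_x,z-x\rangle+\frac{\lambda-r}2\|v_x\|^2 .
\end{equation}
The choice $r=0$, $z=x$ shows that
\begin{equation}\label{eq:w}
w^\lambda(x)\le e^{-\lambda\|v_x\|^2/2}.
\end{equation}
Put $\Delta=v_x-v_y$. Applying \eqref{eq:support} at the base point $y$, with $r=0$ and $z=p_x$, gives the first inequality in
\begin{equation}\label{eq:coco}
V(x)-V(y)\ge\langle v_y,x-y\rangle+\frac\lambda2\|\Delta\|^2,\qquad\langle x-y,\Delta\rangle\ge\lambda\|\Delta\|^2 .
\end{equation}
The second is the sum of the first and its version with $x$ and $y$ exchanged.

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
If $h<4\lambda$, then $\tau=h/2$ is allowed. If $4\lambda\le h<h^*$, then $0\le h/2-\sqrt{h\lambda}<2\lambda$, and any $\tau$ strictly between $h/2-\sqrt{h\lambda}$ and $2\lambda$ is allowed. By \eqref{eq:coco},
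\[
\|T(x)-T(y)\|^2\le\|x-y\|^2-\tau(2\lambda-\tau)\|\Delta\|^2,
\]
so $T$ is $1$-Lipschitz.

Put $\eta=y-T(x)$, so that $y-x=\eta-\tau v_x$. The logarithm of the Metropolis-Hastings ratio is
\[
R=V(x)-V(y)+\frac12\langle y-x,v_x+v_y\rangle+\frac h8\big(\|v_x\|^2-\|v_y\|^2\big).
\]
Use the first inequality in \eqref{eq:coco} and the identity $\|v_x\|^2-\|v_y\|^2=2\langle v_x,\Delta\rangle-\|\Delta\|^2$ to obtain
\[
R\ge\frac12\langle\eta,\Delta\rangle+\frac b2\langle v_x,\Delta\rangle+\Big(\frac\lambda2-\frac h8\Big)\|\Delta\|^2 .
\]
The second inequality in \eqref{eq:coco} reads $\tau\langle v_x,\Delta\rangle\ge\langle\eta,\Delta\rangle+\lambda\|\Delta\|^2$. Since $b\ge0$ and $b+\tau=h/2$,
\begin{equation}\label{eq:R}
R\ge\frac h{8\tau}\Big\{2\langle\eta,\Delta\rangle+(2\lambda-\tau)\|\Delta\|^2\Big\}\ge-\frac{h\|\eta\|^2}{8\tau(2\lambda-\tau)} .
\end{equation}
Next, $q(x,y)=\phi_h(\eta+bv_x)$, and the Cauchy-Schwarz inequality gives
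\[
\frac{\|\eta+bv_x\|^2}h\le\frac{\|\eta\|^2}{h-b^2/\lambda}+\lambda\|v_x\|^2 .
\]
When $b=0$ the last term can be omitted. Combining this with \eqref{eq:R},
\[
a(x,y)=q(x,y)\min(1,e^R)\ge\phi_h(0)\,e^{-\lambda\|v_x\|^2/2}\,e^{-\|\eta\|^2/(2s)} .
\]
Now use \eqref{eq:w} and $\phi_h(0)=(s/h)^{d/2}\phi_s(0)$. If $b=0$, the factor $e^{-\lambda\|v_x\|^2/2}$ is absent and $1/s=1/h+1/(4\lambda-h)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mid}]
Let $z=(x+y)/2$ and $r=\lambda-h/4$. Expanding the square in $q$ and using \eqref{eq:support},
\[
e^{-V(x)}q(x,y)=\phi_h(y-x)\exp\Big\{-V(x)-\langle v_x,z-x\rangle-\frac h8\|v_x\|^2\Big\}\ge\phi_h(y-x)\,e^{-\psi^r(z)} .
\]
The right side is symmetric in $x$ and $y$, so it is also a lower bound for $e^{-V(y)}q(y,x)$. The minimum of the two is $e^{-V(x)}a(x,y)$.

The map $(x,y)\mapsto(z,y-x)$ has unit Jacobian, so the stationary acceptance rate is at least $Z_r/Z_\lambda$. The function $\|x-z\|^2/\rho$ is jointly convex in $(x,z,\rho)$. Hence $\psi^\rho(x)$ is jointly convex in $(x,\rho)\in\Real^d\times[0,\infty)$. Marginals of log-concave functions are log-concave \citep{prekopa}, so $\rho\mapsto\log Z_\rho$ is concave. This gives $Z_r\ge Z_0^{h/(4\lambda)}Z_\lambda^{1-h/(4\lambda)}$.
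\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The next lemma turns a Gaussian lower bound on a kernel into a Poincar\'e inequality. It rests on the reverse Poincar\'e inequality for Gaussian convolution \citep[see][]{bgl}.

\begin{lemma}\label{lem:smooth}
Let $X$ have density $\mu$, let $T$ be $1$-Lipschitz, and let $Y=T(X)+\sqrt s\,\zeta$ with $\zeta$ independent of $X$. For bounded measurable $g$ and either choice of sign,
\[
\Var_\mu(g)\le\Big(1+\frac{\CP(\mu)}s\Big)\,\E\{g(X)\pm g(Y)\}^2 .
\]
\end{lemma}

\begin{proof}
Let $\tilde g=g*\phi_s$ and $\delta(z)=\Var\{g(z+\sqrt s\zeta)\}$. Then
\[
\nabla\tilde g(z)=s^{-1/2}\,\E\big[\zeta\{g(z+\sqrt s\zeta)-\tilde g(z)\}\big].
\]
Taking the inner product with a unit vector and applying Cauchy-Schwarz gives $\|\nabla\tilde g(z)\|^2\le\delta(z)/s$. So $u=\tilde g\circ T$ is bounded and Lipschitz, and $\Var_\mu(u)\le\CP(\mu)\,\E\,\delta(T(X))/s$. Therefore
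\[
\Var_\mu(g)^{1/2}\le\|g\pm u\|_{L^2(\mu)}+\{\CP(\mu)/s\}^{1/2}\{\E\,\delta(T(X))\}^{1/2}.
\]
Apply Cauchy-Schwarz to the right side, and note that $\E\{g(X)\pm g(Y)\}^2=\|g\pm u\|_{L^2(\mu)}^2+\E\,\delta(T(X))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Since $\pi^\lambda w^\lambda=m_\lambda\pi$, Lemma~\ref{lem:descent} gives
\[
\cE(g)\ge\frac{m_\lambda}2\Big(\frac sh\Big)^{d/2}\E\{g(X)-g(T(X)+\sqrt s\zeta)\}^2,\qquad X\sim\pi .
\]
Lemma~\ref{lem:smooth} with $\mu=\pi$ yields \eqref{eq:mixed} with the stated $K$. Proposition~\ref{prop:kv}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Rescaling $x$ by $\sqrt\lambda$ reduces to the case $\lambda=1$. Let $G_k=k!$, $b_1=0$ and $b_{k+1}=b_k+2G_k$. Let $\psi=\infty$ on $(-\infty,0)$ and $\psi(0)=0$, and let $\psi$ be affine with slope $G_k$ on $[b_k,b_{k+1}]$. This defines a log-concave $\pi$, with $b_k=o(G_k)$ and $\psi(b_k)=o(G_k^2)$.

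For $y\le0$ the proximal point is $0$, so $V(y)=y^2/2$. For $x\in A_k=[b_k+G_k,\,b_k+G_k+1]$ the proximal point is $x-G_k$, and $\psi$ is affine between it and $x$. Thus, uniformly on $A_k$ as $k\to\infty$,
\[
V'(x)=G_k,\qquad w^\lambda(x)=w_k:=e^{-G_k^2/2},\qquad x=(1+o(1))G_k,\qquad V(x)=\big(\tfrac12+o(1)\big)G_k^2 .
\]

\emph{Acceptance probability on $A_k$.} Fix $h>h^*$ and put $\beta=h/2-2$, so that $\beta>\sqrt h$. For $x\in A_k$,
\[
\int a(x,y)\,dy\le\int_{y>-G_k}q(x,y)\,dy+\int_{y\le-G_k}e^{V(x)-y^2/2}\,q(y,x)\,dy .
\]
The mean of $q(x,\cdot)$ is $-(\beta+1+o(1))G_k$. So the first integral is at most $\exp\{-(\beta^2/(2h)+o(1))G_k^2\}$.

For $y\le-G_k$, the mean of $q(y,\cdot)$ is $(\beta+1)|y|$, which exceeds $x$ by at least $(\beta+o(1))G_k$. Also $\int_{y\le-G_k}e^{V(x)-y^2/2}\,dy\le e^{o(G_k^2)}$. The second integral therefore obeys the same bound as the first. Since $\beta^2/h>1$, the quantity $a_k=\sup_{x\in A_k}\int a(x,y)\,dy$ satisfies $w_k/a_k\to\infty$.

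\emph{Functions with large variance.} Choose a bounded $\xi_k$ that vanishes outside $A_k$ and has $\E_\pi\xi_k=0$ and $\E_\pi\xi_k^2=1$. On $A_k\times A_k$ the continuous positive function $\pi^\lambda(x)a(x,y)$ is bounded below. Hence $\cE(g)$ is at least a positive multiple of $\int_{A_k}(g-\bar g)^2\,dx$, where $\bar g$ is the average of $g$ over $A_k$. As $\Cov_\pi(\xi_k,g)=\E_\pi\{\xi_k(g-\bar g)\}$, we conclude that $B(\xi_k)<\infty$.

The function $f_k=f_{\xi_k}$ has $\|f_k\|_\nu^2=w_k/m_\lambda$. By reversibility, $\cE(f_k)\le2a_k\|f_k\|_\nu^2$. Taking $g=f_k$ in \eqref{eq:B} gives
\[
\sigma^2(\xi_k)\ge\frac{w_k}{m_\lambda}\Big(\frac1{a_k}-1\Big)\longrightarrow\infty .
\]

\emph{Failure of tightness.} Suppose that $\sqrt n(\hat\theta_n^{\rm MY}-\theta)$ were tight for every $\xi\in L^2(\pi)$. By \eqref{eq:U}, so would be $U_n\xi$. Each $U_n$ is a continuous linear map from $L^2(\pi)$ into the space of random variables with convergence in probability. In that topological vector space, the bounded sets are the tight families.

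The Banach-Steinhaus theorem \citep[Theorem~2.6]{rudin} says that a pointwise bounded family of continuous linear maps from a Banach space into a topological vector space is equicontinuous. So there is a $\delta>0$ such that $\Pr(|U_n\xi|>1)\le1/2$ for all $n$ whenever $\|\xi\|_{L^2(\pi)}\le\delta$. Take $\xi=\delta\xi_k$ and let $n\to\infty$. By Proposition~\ref{prop:kv}(a), a $N(0,\delta^2\sigma^2(\xi_k))$ variable lies outside $[-1,1]$ with probability at most $1/2$, for every $k$. This contradicts $\sigma^2(\xi_k)\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:quant}}\label{app:quant}

\begin{proof}
The marginal $\pi_{i_j}$ is log-concave, and $y_j$ lies in the interior of its support. So $\pi_{i_j}$ is positive and continuous at $y_j$. Fix $u\in\Real^p$, and put $y_{n,j}=y_j+u_j/\sqrt n$ and $W_{n,j}(y)=\sqrt n\{\widehat\Pi_{i_j}(y)-\Pi_{i_j}(y)\}$.

By \eqref{eq:U}, on the event $\bar w_n>0$,
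\[
W_{n,j}(y_{n,j})-W_{n,j}(y_j)=\pm\frac{m_\lambda}{\bar w_n}\,U_n\mathbf 1_{S_n},
\]
where $S_n$ is the set of $x$ with $x_{i_j}$ between $y_j$ and $y_{n,j}$. Under stationarity, Proposition~\ref{prop:kv} gives $\E(U_n\mathbf 1_{S_n})^2\le2K\pi(S_n)\to0$. The summands are bounded by $1/m_\lambda$, so the coupling in Appendix~\ref{app:kv} extends convergence in probability to any admissible start. Hence the vector with components $W_{n,j}(y_{n,j})/\pi_{i_j}(y_j)$ converges in distribution to $W\sim N_p(0,\Xi)$.

On the event $\bar w_n>0$, whose probability tends to one,
\[
\sqrt n(\hat y_j-y_j)\le u_j\iff\widehat\Pi_{i_j}(y_{n,j})\ge\alpha_j\iff-W_{n,j}(y_{n,j})\le\sqrt n\{\Pi_{i_j}(y_{n,j})-\alpha_j\}.
\]
The last expression tends to $u_j\pi_{i_j}(y_j)$. So the joint distribution function of $\sqrt n(\hat y_j-y_j)_j$ converges to that of $-W$ at every continuity point $u$, and $-W\sim N_p(0,\Xi)$.
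\end{proof}

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

\begin{proof}
For any proper closed convex $\chi$ and any $\rho>0$,
\begin{equation}\label{eq:heat}
e^{-\chi}*\phi_\rho\le e^{-\chi^\rho}.
\end{equation}
Indeed, strong convexity gives $\chi(z)+\|x-z\|^2/(2\rho)\ge\chi^\rho(x)+\|z-\prox^\rho_\chi(x)\|^2/(2\rho)$, and \eqref{eq:heat} follows on exponentiating and integrating over $z$.

Put $r=\lambda-h/4$. Since $h\le\lambda$, we have $3h/4\le r$, and so $\psi^{3h/4}\ge\psi^r$. Let $g$ be bounded and measurable. By Lemma~\ref{lem:mid},
\begin{equation}\label{eq:D}
D:=\iint\phi_h(y-x)\,e^{-\psi^r((x+y)/2)}\{g(x)-g(y)\}^2\,dx\,dy\le2Z_\lambda\,\cE(g).
\end{equation}
Let $u=g*\phi_h$ and $\xi_0=\xi-\theta$. We bound the two terms in
\[
\Cov_\pi(\xi,g)=\Cov_\pi(\xi,u)+\E_\pi\{\xi_0(g-u)\}.
\]

\emph{The smoothed term.} Let $u_0=g*\phi_{h/4}$. By the symmetry of $\zeta$,
\[
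\nabla u_0(z)=h^{-1/2}\,\E\Big[\zeta\Big\{g\big(z+\tfrac{\sqrt h}2\zeta\big)-g\big(z-\tfrac{\sqrt h}2\zeta\big)\Big\}\Big].
\]
So $h\|\nabla u_0(z)\|^2$ is at most the mean square of the difference in braces. Changing variables in \eqref{eq:D} to $z=(x+y)/2$ and $y-x$ gives $\int e^{-\psi^r}\|\nabla u_0\|^2\le D/h$. Since $u=u_0*\phi_{3h/4}$, Jensen's inequality and \eqref{eq:heat} yield
\[
\int e^{-\psi}\|\nabla u\|^2\le\int(e^{-\psi}*\phi_{3h/4})\,\|\nabla u_0\|^2\le\int e^{-\psi^r}\|\nabla u_0\|^2\le\frac Dh .
\]
Therefore
\begin{equation}\label{eq:t1}
|\Cov_\pi(\xi,u)|\le\|\xi\|_{-1}\Big\{\frac{2\cE(g)}{m_\lambda h}\Big\}^{1/2}.
\end{equation}

\emph{The remainder.} We have
\[
Z_0\,\E_\pi\{\xi_0(g-u)\}=\iint e^{-\psi(x)}\xi_0(x)\,\phi_h(y-x)\{g(x)-g(y)\}\,dx\,dy .
\]
By Cauchy-Schwarz, its square is at most $DJ$, where
\[
J=\int e^{-2\psi(x)}\xi_0(x)^2\,\E\,e^{\psi^r(x+\sqrt h\zeta/2)}\,dx .
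\]
A second application of Cauchy-Schwarz, followed by Jensen's inequality and Fubini's theorem, gives
\[
J^2\le\Big(\int e^{-\psi}\xi_0^4\Big)\int e^{2\psi^r}\,\big(e^{-3\psi}*\phi_{h/4}\big).
\]
Now $(3\psi)^{h/4}=3\psi^{3h/4}\ge3\psi^r$. By \eqref{eq:heat}, the last integral is at most $\int e^{-\psi^r}\le Z_\lambda$. Thus $J^2\le Z_0Z_\lambda\|\xi_0\|_{L^4(\pi)}^4$, and with \eqref{eq:D},
\begin{equation}\label{eq:t2}
|\E_\pi\{\xi_0(g-u)\}|\le m_\lambda^{-3/4}\|\xi_0\|_{L^4(\pi)}\{2\cE(g)\}^{1/2}.
\end{equation}
Add \eqref{eq:t1} and \eqref{eq:t2}, take the supremum over $g$ in \eqref{eq:B}, and use $\sigma^2(\xi)\le2B(\xi)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dim}}\label{app:dim}

\begin{proof}[Proof of (a)]
The integral representation below also appears in \citet[Lemma~3.1]{sun}. Normalize $\psi$ so that $\min\psi=0$. By \citet[Theorem~5.14]{lv}, there is a universal $C_0$ such that $\psi(z)\le C_0d$ whenever $\|z\|\le1/9$.

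For $\|v\|\le\rho$, the point $x/(1+9\rho)$ is a convex combination of $x-v$ and $v/(9\rho)$. Hence $\psi(x/(1+9\rho))\le\psi(x-v)+9C_0d\rho$. Taking $v=x-\prox_\psi^\lambda(x)$,
\[
e^{-\psi^\lambda(x)}=e^{-\psi(x-v)}\int_{\|v\|}^\infty\frac\rho\lambda e^{-\rho^2/(2\lambda)}\,d\rho\le\int_0^\infty e^{9C_0d\rho-\psi(x/(1+9\rho))}\,\frac\rho\lambda e^{-\rho^2/(2\lambda)}\,d\rho .
\]
Integrating over $x$ and using $(1+9\rho)^d\le e^{9d\rho}$ gives
\[
\frac1{m_\lambda}\le\int_0^\infty e^{9(C_0+1)d\sqrt\lambda\,t}\,t\,e^{-t^2/2}\,dt .
\]
This is at most $2$ if $d^2\lambda=c_1$ is small enough. Now apply Theorem~\ref{thm:free}. We have $\|x_1\|_{-1}^2\le\CP(\pi)$ and $\CP(\pi)\ge1$, and a one-dimensional isotropic log-concave density has a universally bounded fourth moment.
\end{proof}

\begin{proof}[Proof of (b)]
Let $I=[-\sqrt3,\sqrt3]$. Below, $c$ and $C$ denote positive universal constants that may change from line to line. The density $\pi^\lambda$ is a product of one-dimensional densities proportional to $\exp\{-\operatorname{dist}(t,I)^2/(2\lambda)\}$. The weight is the indicator of $I^d$, and $1/m_\lambda=(1+c_0\sqrt\lambda)^d$ for a universal $c_0>0$. The function $f=f_\xi=x_1\mathbf 1_{I^d}/m_\lambda$ has $\|f\|_\nu^2=1/m_\lambda$.

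On $I^d\times I^d$, the density $\pi^\lambda$ is constant and $a(x,y)=\phi_h(y-x)$ is a positive definite kernel. Rejections contribute a nonnegative term to $\langle f,Pf\rangle_\nu$, so $\langle f,Pf\rangle_\nu\ge0$. Since $(1+\omega)/(1-\omega)\ge1+2\omega$, formula \eqref{eq:spec} gives $\sigma^2(\xi)\ge\|f\|_\nu^2$. Combined with \eqref{eq:B}, this yields
\begin{equation}\label{eq:lower}
\sigma^2(\xi)\ge\max\{1/m_\lambda,\ B(\xi)\}.
\end{equation}
This proves the claim if $d$ is below any fixed constant, or if $1/m_\lambda\ge d^2$. We may therefore assume that $d$ is large and $\sqrt\lambda\le C(\log d)/d$.

Take $g(x)=x_1(\sqrt3-|x_1|)_+$. It is $\sqrt3$-Lipschitz and bounded by $3/4$, and $\Cov_\pi(\xi,g)$ is a positive universal constant. By \eqref{eq:lower}, it suffices to prove $\cE(g)\le C(\log d)^2/d^2$.

The integrand of $\cE(g)$ is symmetric and vanishes unless $x_1\in I$ or $y_1\in I$. For $x_1\in I$, the proposed increment in the first coordinate is $N(0,h)$. Hence $\cE(g)\le3h$. This settles the case $\sqrt h\le A(\log d)/d$, where $A$ is a large universal constant chosen below.

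Suppose that $\sqrt h>A(\log d)/d$. Let $F(t,t')$ be the joint density of one coordinate of a stationary state and the same coordinate of its proposal. Put $H=\iint\{F(t,t')F(t',t)\}^{1/2}\,dt\,dt'$. A minimum is at most a geometric mean, so $\iint\pi^\lambda(x)a(x,y)\,dx\,dy\le H^d$. Thus $\cE(g)\le2H^d$.

Let $\ell=\min(\sqrt h,1)$. A state in $I$ within distance $\ell$ of its right endpoint proposes a point outside $I$ with probability at least $\Pr(N(0,1)>1)$. So $F(I\times I^c)\ge c\ell$. On the other hand, $F(I^c\times I)\le C\sqrt\lambda$. For $A$ and $d$ large, the second quantity is at most a quarter of the first. By the reverse triangle inequality in $L^2(I\times I^c)$,
\[
2(1-H)=\iint\big\{F(t,t')^{1/2}-F(t',t)^{1/2}\big\}^2\ge\big\{F(I\times I^c)^{1/2}-F(I^c\times I)^{1/2}\big\}^2\ge c\ell .
\]
For $A$ and $d$ large this gives $1-H\ge2(\log d)/d$, and hence $\cE(g)\le2/d^2$.
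\end{proof}

\section{Proofs of Theorem~\ref{thm:geom} and Corollary~\ref{cor:hmc}}\label{app:geom}

\begin{proof}[Proof of Theorem~\ref{thm:geom}]
Let $h<4\lambda$, and let $g$ be bounded with $\E_{\pi^\lambda}g=0$. Apply the last assertion of Lemma~\ref{lem:descent}, and then Lemma~\ref{lem:smooth} with $\mu=\pi^\lambda$. For either sign,
\[
\langle g,(I\pm P)g\rangle_\nu=\frac12\iint\{g(x)\pm g(y)\}^2\,\pi^\lambda(dx)P(x,dy)\ge\frac12\Big(\frac sh\Big)^{d/2}\frac s{s+\CP(\pi^\lambda)}\,\|g\|_\nu^2 .
\]
Such $g$ are dense among the mean-zero functions and $P$ is self-adjoint, so the bound on $\|P\|_0$ follows.

For $h>4\lambda$, take $\pi=N(0,v)$ with $4(v+\lambda)<h$. Then $\pi^\lambda=N(0,v+\lambda)$. By \citet[Theorem~4.2]{rt}, MALA for a bounded density $\mu$ is not geometrically ergodic if $\liminf_{\|x\|\to\infty}\|\nabla\log\mu(x)\|/\|x\|>4/h$. For $\mu=\pi^\lambda$ this limit is $1/(v+\lambda)>4/h$.
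\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hmc}]
The HMC kernel is $P=\sum_k\Pr(L=k)P_k$, where $P_k$ uses $k$ leapfrog steps. The leapfrog map is a composition of shears, so it preserves volume even though $\nabla\psi^\lambda$ is only Lipschitz. Each $P_k$ is therefore $\pi^\lambda$-reversible, and $I\pm P_k$ is positive semidefinite. The kernel $P_1$ is MALA with $h=\varepsilon^2$. It follows that $P$ is irreducible and aperiodic, and that
\[
\langle g,(I\pm P)g\rangle_\nu\ge p_1\,\langle g,(I\pm P_1)g\rangle_\nu .
\]
So the bounds proved for MALA on $K$ and on $B(\xi)$ hold for $P$ after division by $p_1$, and the bound on the gap holds after multiplication by $p_1$. Proposition~\ref{prop:kv} and Theorem~\ref{thm:quant} give the limit theorems.
\end{proof}

\end{document}
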